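# Local Barriers at Every Graph Distance: Range Bounds for Port-Hamiltonian Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-transversal barriers are built from single-subsystem storages and are designed for input ports adjacent to the constrained subsystem. We ask how many subsystems one term of a barrier must couple when the port is at graph distance $d$. We consider paths of scalar port-Hamiltonian subsystems with constant couplings, smooth superlinear storages of positive curvature, a port at one end, and an interval constraint on one state. For every $d$, every compact set of strictly allowable states is certified by a smooth control barrier function whose terms each involve at most seven consecutive states. The input is bounded, with a bound that depends on the network and on the set. We then prove lower bounds for compact safe sets under a two-sided constraint at the far end. A convex safe set that contains a large enough box requires a term spanning $d$ states, and this is sharp on the uniform LC ladder. On that ladder, strictly feasible nearest-neighbor barriers fail to certify a fixed box once $d\ge3$. On a chain of integrators, every strictly feasible barrier requires a term spanning $d$ states.

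## I. Introduction

A control barrier function (CBF) [2] for a constraint of high relative degree must connect the constrained state to a distant input. In a network, it is desirable to make this connection through a sum of local terms, each of which can be evaluated from a few neighboring states.

Existing constructions offer either locality or reach. High-order CBFs [3] and safe backstepping [4] handle any relative degree, but their last term generally mixes all states between the constraint and the input. Energy-aware CBFs [5] add only a kinetic energy, and they address relative degree two. Leung and Paré [1] extend that idea to port-Hamiltonian networks, with a sequel for learned storages [6]. They bound the relative degree by a graph distance and reshape the constraint with the storages of neighboring ports. Their feasibility theorem assumes *port insulation*, meaning that every neighbor of the constrained subsystem is actuated.

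Sums of local terms also appear in structured CBFs [7] and separable Lyapunov functions [8], [9]. Terms on overlapping neighborhoods approximate value functions under a decay assumption [10]. To our knowledge, none of these works determines how the size of the terms must grow with the relative degree.

We answer this question, up to a constant, for paths of scalar subsystems with a port at one end. Theorem 1 shows that the size need not grow at all: terms confined to three-hop neighborhoods suffice at every distance, without port insulation or damping. Theorem 2 shows what this requires under a two-sided constraint. The size grows linearly with the distance if the safe set is convex, if the barrier has a fixed shape scaled by one parameter as in [1], or if the ladder is replaced by a chain of integrators. Theorem 1 is an existence result, and we do not estimate the input bound it needs.

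The construction draws on several known ideas:

- semiglobal backstepping [11];
- periodic gains as a substitute for missing measurements [12], [13];
- modulating functions [14];
- time multiplexing of many neurons on one node [15];
- barriers built from reachable sets [16];
- Matrosov's nested weights [17].

The new step is a form of backstepping that advances three nodes at a time without increasing the number of states that the virtual control reads.

### Notation

Smooth means $C^\infty$. We write $\partial_j$ for $\partial/\partial x_j$, $L_f$ and $L_G$ for Lie derivatives, and $|E|$ for the Lebesgue measure of a set $E\subset\mathbb R$. The interior and boundary of $\mathcal S$ are $\operatorname{int}\mathcal S$ and $\partial\mathcal S$.

## II. Problem Formulation

*System Dynamics.* Consider scalar subsystems $j=0,\dots,n$ with
$$\dot x_j=a_{j+1}e_{j+1}-a_je_{j-1}-R_je_j,\qquad e_j=H_j'(x_j),\tag{1}$$
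where $e_{-1}=0$, $e_{n+1}=u$, and $a_j\ne0$, $R_j\ge0$ are constants. This is the composite system of [1] when the influence graph is a path with a port at node $n$. It covers nonlinear LC ladders and mass–spring chains. We abbreviate it as $\dot x=f(x)+Gu$.

**Assumption 1 (Storages).** Each $H_j$ is smooth, with $H_j''>0$, $H_j(0)=H_j'(0)=0$ and $H_j'(\mathbb R)=\mathbb R$.

**Example 1 (Uniform ladder).** The choice $H_j=x_j^2/2$, $a_j=1$, $R_j=0$ gives $\dot x_j=x_{j+1}-x_{j-1}$, with $x_{-1}=0$ and $x_{n+1}=u$.

*Allowable set.* Fix a node $b<n$ and a closed interval $\mathcal X$, possibly unbounded, with $0\in\operatorname{int}\mathcal X$. Let $\mathcal A=\{x:x_b\in\mathcal X\}$. The distance from the constraint to the port is $d=n-b$.

**Definition 1 (Barrier).** A *barrier* is a $C^1$ function $h$ whose safe set $\mathcal S=\{h\ge0\}$ is a nonempty compact subset of $\mathcal A$, with $\nabla h\ne0$ on $\{h=0\}$. It *certifies* a set $K$ if $h>0$ on $K$. It is *feasible* if at each point of $\partial\mathcal S$ some $u\in\mathbb R$ gives $L_fh+L_Gh\,u\ge0$. It is *strictly feasible* if this inequality can be made strict at each such point.

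**Definition 2 (Range).** The *range* of a function is the least $k$ for which it is a sum of $C^1$ functions, each depending on at most $k+1$ consecutive states.

For a constraint on one node, the port-transversal barriers of [1] have range zero. We address two problems.

- **(P1)** Decide whether a range independent of $d$ suffices to certify every compact subset of $\operatorname{int}\mathcal A$.
- **(P2)** Identify the restrictions under which the range must grow with $d$.

## III. Main Results

Assumption 1 is in force throughout.

### A. Barriers of Bounded Range

Every compact subset of $\operatorname{int}\mathcal A$ lies in a product $K=K_0\times\dots\times K_n$ of compact intervals with $0\in\operatorname{int}K_b$ and $K_b\subset\operatorname{int}\mathcal X$. Fix such a $K$. We regard $u$ as a state $x_{n+1}$ whose effort equals $x_{n+1}$.

#### 1) Partial Barriers and Tracking

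Let $X=(x_0,\dots,x_m)$. For a function $h(X)$, let $\dot h(X,x_{m+1})$ denote its derivative along the first $m+1$ equations of (1).

**Definition 3 (Partial barrier).** A *partial barrier at node $m$* is a pair $(h,\kappa)$ of smooth functions of $X$ such that:

- $\{h\ge0\}$ is compact;
- $h>0$ on $K_0\times\dots\times K_m$;
- $\dot h(X,\kappa(X))>0$ on $\{h=0\}$.

It has *window $k$* if $\kappa$ depends on at most the last $k$ states.

Fix a partial barrier with window 4, a number $\bar x$ with $\{h\ge0\}\subset(-\bar x,\bar x)^{m+1}$, and $r\ge1$ with $m+r\le n$. Put
$$\xi=(x_{m-3},\dots,x_m),\quad w=(x_{m+1},\dots,x_{m+r}),\quad p=(\xi,w),\quad\theta=x_{m-4},$$
omitting states with negative indices. Let $\Xi$ be the cube $\{\|\xi\|_\infty\le\bar x\}$.

A feedback $x_{m+r+1}=\tilde\kappa(p)$ turns the equations for $p$ into a system $\dot p=F(p,\theta)$, in which we treat $\theta$ as a disturbance. A solution on a time interval starting at $0$ is *admissible* if $\theta(\cdot)$ is measurable, $|\theta|\le\bar x$, and $\xi(t)\in\Xi$ throughout.

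**Definition 4 (Tracking).** Nodes $m+1,\dots,m+r$ *track $\kappa$ within* a compact interval $I$ if the following holds for all $\delta\in(0,1)$ and $t_0>0$. There are a smooth $\tilde\kappa(p)$ and compact sets $D_1,D\subset\mathbb R^r$, with $D_1\subset\operatorname{int}D$ and $K_{m+1}\times\dots\times K_{m+r}\subset D$, such that all admissible solutions with $w(0)\in D$:

1. stay in a common bounded set and satisfy $x_{m+1}(t)\in I$;
2. satisfy $w(t)\in D_1$ and $|x_{m+1}(t)-\kappa(\xi(t))|\le\delta$ for $t\ge t_0$.

The interval $I$ is fixed before $\delta$ and $t_0$. This allows a single local term to pay for the transient.

**Lemma 1 (Local extension).** Suppose nodes $m+1,\dots,m+r$ track $\kappa$ within $I$, and let $I'\supset I$ be a bounded open interval. There are a real-analytic $W(p)\ge0$ and a feedback $\tilde\kappa$ from Definition 4 such that $(h-W,\tilde\kappa)$ is a partial barrier at node $m+r$, and $x_{m+1}\in I'$ on $\{h-W\ge0\}$.

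*Proof.* By compactness, choose $\beta,c>0$ and $\delta\in(0,1)$ such that $h>\beta$ on $K_0\times\dots\times K_m$ and
$$\dot h\ge2c\quad\text{whenever }0\le h\le3\beta\text{ and }|x_{m+1}-\kappa|\le2\delta.\tag{2}$$
Let $L$ bound $|\dot h|$ on $\{h\ge0\}\times I'$. Put $t_1=\beta/(L+1)$ and $T=t_1+2\beta/c$. Let $\omega$ be the piecewise linear function that falls from $\omega(0)=\beta$ to $\omega(t_1)=0$ and then rises to $\omega(T)=2\beta$. Its slopes are $-(L+1)$ and $c$.

Apply Definition 4 with $\delta$ and $t_0=t_1/2$. Let $\mathcal R$ be the closure of the set of pairs $(p(t),t)$, $0\le t\le T$, along admissible solutions with $w(0)\in D$. This set is compact. Let $\ell$ be a Lipschitz constant of $F(\cdot,\theta)$, for $|\theta|\le\bar x$, on a ball containing the unit neighborhood of the $p$-projection of $\mathcal R$. With $\lambda=2\ell+(L+c+1)/\beta$, define
$$\Phi(p;q,t)=\omega(t)+\Lambda e^{-\lambda t}|p-q|^2,\qquad W_\infty(p)=\min_{(q,t)\in\mathcal R}\Phi(p;q,t).$$

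*Location of minimizers.* Suppose $h(X)\ge W_\infty(p)$, and let $(q,t)$ be any minimizer. Then $h(X)\ge0$ and $|p-q|^2\le e^{\lambda T}\max h/\Lambda$. Fix $\Lambda$ so large that this forces the following:

- $|p-q|\le1$, $x_{m+1}\in I'$, and the $\xi$-part of $q$ lies in $\operatorname{int}\Xi$;
- if $t\ge t_1$, then $w\in D$ and $|x_{m+1}-\kappa(\xi)|\le2\delta$.

In particular, $\{h\ge W_\infty\}$ is compact. Also $t<T$. Indeed, if $t=T$ then $w\in D$, so $(p,0)\in\mathcal R$ gives the value $\beta<\omega(T)$, contradicting minimality.

*Derivative at a minimizer.* Move $(q,t)$ forward along $\dot q=F(q,\theta)$, $\dot t=1$, with $\theta$ frozen at $x_{m-4}$. By continuous dependence on initial data, the pair stays in $\mathcal R$ for a short time. Hence the right derivative of $\Phi(p;\cdot)$ along this motion is nonnegative. With $A=\Lambda e^{-\lambda t}|p-q|^2$, the Lipschitz bound then gives
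$$\nabla_p\Phi^\top F(p,\theta)\le\omega'(t^+)-(\lambda-2\ell)A.\tag{3}$$

Now suppose $h(X)=W_\infty(p)$. If $t<t_1$ or $A\ge\beta$, the right side of (3) is at most $-(L+1)$, while $\dot h\ge-L$. Otherwise $h=\omega(t)+A\le3\beta$, so (2) applies, and the right side of (3) is at most $c$. In both cases, every minimizer satisfies
$$\dot h-\nabla_p\Phi^\top F(p,\theta)\ge\min(1,c).\tag{4}$$

*Smoothing.* Let $\mu$ be a probability measure with support $\mathcal R$, and set
$$W_N(p)=-\frac1N\log\int e^{-N\Phi(p;q,t)}\,d\mu(q,t).$$
Then $W_N$ is real analytic, $W_N\ge W_\infty\ge0$, and $W_N\to W_\infty$ locally uniformly. The gradient $\nabla W_N(p)$ is the mean of $\nabla_p\Phi$ under the probability measure proportional to $e^{-N\Phi}\mu$. If $p_N\to p$, every weak limit of these measures is supported on the minimizers of $\Phi(p;\cdot)$.

Suppose that for infinitely many $N$ the derivative of $h-W_N$ were nonpositive at some zero of $h-W_N$. These zeros lie in the compact set $\{h\ge W_\infty\}$, and passing to a limit contradicts (4). Finally, on $K_0\times\dots\times K_{m+r}$ we have $(p,0)\in\mathcal R$, so $W_\infty\le\beta<h$. Thus $W=W_N$ works for large $N$. ∎

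#### 2) Tracking with One and with Three Nodes

**Lemma 2 (One node).** Suppose $(h,\kappa)$ has window $k\in\{1,2,3\}$ and $m<n$. Let $I$ be a compact interval whose interior contains $K_{m+1}$ and $\kappa(\Xi)$. Then node $m+1$ tracks $\kappa$ within $I$, by feedbacks that depend on at most the last $k+1$ states.

*Proof.* The effort $e_{m+2}$ is a diffeomorphism of $\mathbb R$, so we can choose $\tilde\kappa$ to give $\dot x_{m+1}=k_0(\kappa(\xi)-x_{m+1})$. Then $D=I$ is invariant along admissible solutions. Along these solutions, $|\frac{d}{dt}\kappa(\xi)|\le C$ with $C$ independent of $k_0$. The tracking error is therefore at most $|I|e^{-k_0t}+C/k_0$. Take $D_1$ to be a small closed neighborhood of $\kappa(\Xi)$, and take $k_0$ large. ∎

Each use of Lemma 2 widens the window, as ordinary backstepping does. The next lemma does not.

**Lemma 3 (Three nodes).** Suppose $(h,\kappa)$ has window 4 and $m+3\le n$. Then nodes $m+1,m+2,m+3$ track $\kappa$ within some compact interval, by feedbacks that depend only on $x_m,\dots,x_{m+3}$.

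*Proof.* See Appendix A. ∎

The feedback in Lemma 3 cannot read $x_{m-3},x_{m-2},x_{m-1}$. Because the coupling is skew-symmetric, these states leave a trace in the time derivatives of $x_m$. The three new nodes run a fast oscillation that recovers the trace. Its phase serves as a clock, its amplitude as one real register, and its center as the output. During each turn, the register evaluates a sigmoidal approximation of $\kappa(\xi)-x_{m+1}$, one neuron at a time, and the center moves in proportion to the sum.

#### 3) Barrier Synthesis

**Lemma 4 (Starting point).** There is a partial barrier $(h,\kappa)$ at node $b$ with window 2, range at most 4, and $x_b\in\mathcal X$ on $\{h\ge0\}$.

*Proof.* See Appendix B. ∎

**Theorem 1 (Range six suffices at every distance).** For system (1) under Assumption 1, every compact $K\subset\operatorname{int}\mathcal A$ is certified by a smooth barrier $h$ with the following properties.

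1. *Locality.* The range of $h$ is at most 6.
2. *Feasibility under bounded inputs.* A smooth feedback $\kappa$ of at most the last four states gives $L_fh+L_Gh\,\kappa>0$ on $\partial\mathcal S$. Hence $\mathcal S$ is forward invariant with $|u|\le\bar u:=\max_{\mathcal S}|\kappa|<\infty$.
3. *Port transversality.* $L_Gh\ne0$ almost everywhere on $\partial\mathcal S$.

*Proof.* Write $d=3k+k'$ with $k'\in\{0,1,2\}$, and start from Lemma 4. Apply Lemmas 2 and 1 a total of $k'$ times, which leaves window 4. Then apply Lemmas 3 and 1 a total of $k$ times, which preserves window 4.

Each step subtracts a nonnegative function of at most seven consecutive states, so the constraint $x_b\in\mathcal X$ is preserved. The result is a partial barrier at node $n$, which proves the first two claims.

Only the last term $W$ involves $x_n$, so $L_Gh=-a_{n+1}\partial_nW$. This function is real analytic. It is not identically zero, because $W\to\infty$ as $|x_n|\to\infty$. Its zero set is therefore Lebesgue null. By the coarea formula, this set meets almost every level set of $h$ in zero surface measure. Subtracting a suitable small positive constant from $h$ gives the third claim and preserves the others. ∎

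In particular, the authority ratio $\sup(-L_fh)^+/|L_Gh|$ of [1] is at most $\bar u$.

### B. Lower Bounds on the Range

We now place a two-sided constraint at the far end. Let $b=0$, $n=d\ge2$ and $\mathcal X=[-1,1]$, and put
$$K(B)=\{x:\ x_0=0,\ |x_j|\le B\text{ for }j\ge1\}.$$

**Theorem 2 (Obstructions to locality).** In this setting the following hold.

1. *Convex safe sets.* There is a $B$, depending only on the network, such that every feasible barrier that certifies $K(B)$ and has a convex safe set has range at least $d-1$. On the uniform ladder, strictly feasible concave quadratic barriers of range at most $d-1$ certify every compact subset of $\operatorname{int}\mathcal A$.
2. *Fixed shapes.* Let $W\in C^1$ attain its minimum and have range at most $d-2$. For all large $\gamma$, the function $h_\gamma=1-x_0^2-W/\gamma$ has a zero at which $L_Gh_\gamma=0$ and $L_fh_\gamma<0$.
3. *Nearest neighbors.* On the uniform ladder with $d\ge3$, no strictly feasible barrier of range at most 1 certifies $K(4)$.
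4. *No back-action.* If (1) is replaced by $\dot x_j=x_{j+1}$ with $x_{d+1}=u$, every strictly feasible barrier has range at least $d-1$.

*Proof.* A function of range at most $d-2$ splits as
$$h=h_1(x_0,\dots,x_{d-1})+h_2(x_2,\dots,x_d),\tag{5}$$
so $\partial_dh$ does not depend on $x_0$ or $x_1$. For parts 1 and 2, fix $x_1^\circ$ with $f_0(x_0,x_1^\circ)\ge1$ for all $|x_0|\le1$.

*Part 1, lower bound.* Suppose (5) holds. We first find a point where $\partial_dh=0$ whose size is independent of $h$. For $\eta>0$, consider the vector field
$$F_\eta=(f_0,\dots,f_{d-1},\,k\,\partial_dh)-\eta x.$$
Since $\mathcal S$ is convex and $0\in\operatorname{int}\mathcal S$, we have $\nabla h^\top x<0$ on $\partial\mathcal S$. Feasibility then gives $\nabla h^\top F_\eta>0$ at boundary points where $\partial_dh=0$. By compactness, this holds on all of $\partial\mathcal S$ once $k=k(\eta)\ge1$ is large.

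Apply Brouwer's theorem to $x\mapsto\operatorname{proj}_{\mathcal S}(x+F_\eta(x))$. Since $F_\eta$ points strictly inward on the boundary, the fixed point is an interior zero of $F_\eta$. Letting $\eta\to0$ yields $x^*\in\mathcal S$ with
$$f_0(x^*)=\dots=f_{d-1}(x^*)=0,\qquad\partial_dh(x^*)=0.$$
The first $d$ equations determine $x_1^*,\dots,x_d^*$ continuously from $x_0^*\in[-1,1]$. Hence $|x_1^\circ|$ and all $|x_j^*|$ are bounded by a constant $C_1$ that depends only on the network.

Let $B>C_1$. The ray $\{(x_0,x_1^\circ,x_2^*,\dots,x_d^*):x_0\ge0\}$ meets $\partial\mathcal S$ at a point $x$ with $0<x_0\le1$. The outward normal $\mathbf n=-\nabla h(x)$ has $\mathbf n_d=0$ by (5). Testing $\mathbf n^\top(y-x)\le0$ over $y\in K(B)$ gives
$$(B-C_1)\sum_{j\ge1}|\mathbf n_j|\le\mathbf n_0x_0.$$
Thus $\mathbf n_0>0$ and $\mathbf n^\top f(x)\ge\mathbf n_0\bigl(1-C_2/(B-C_1)\bigr)$, where $C_2$ depends only on the network. For $B>C_1+C_2$, this contradicts feasibility.

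*Part 1, sharpness.* On the uniform ladder, put
$$\kappa_1=-(k+1/k)x_1,\qquad y_1=x_0+x_1/k,\qquad y_2=x_1+x_0/k.$$
When $x_2=\kappa_1$, we have $\dot y_1=-y_1/k$ and $\dot y_2=-ky_2$. Let $V_1=y_1^2+\varepsilon_1y_2^2$. Given $K$, choose $c<1$ near 1, then $\varepsilon_1$ small, then $k$ large, so that $V_1<c$ on $K$ and $|x_0|\le1$ on $\{V_1\le c\}$.

For $j=2,\dots,d$, define
$$V_j=V_{j-1}+\varepsilon_j(x_j-\kappa_{j-1})^2,\qquad\kappa_j=-k_j(x_j-\kappa_{j-1}).$$
Small $\varepsilon_j$ keeps $V_j<c$ on $K$. When $x_{j+1}=\kappa_j$, the derivative $\dot V_j$ is negative definite on $\{x_j=\kappa_{j-1}\}$, and $k_j$ enters only through $-2\varepsilon_jk_j(x_j-\kappa_{j-1})^2$. So $\dot V_j$ is negative definite for large $k_j$. No $\kappa_j$ involves $x_0$, so $c-V_d$ has range at most $d-1$.

*Part 2.* Let $x^*$ minimize $W$. By (5), $\partial_dW=0$ on the line $\{(x_0,x_1^\circ,x_2^*,\dots,x_d^*):x_0\in\mathbb R\}$. On this line $h_\gamma$ has zeros with $x_0\to1$ as $\gamma\to\infty$. At these zeros, $L_fh_\gamma\to-2f_0(1,x_1^\circ)<0$.

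Parts 3 and 4 use the following observation. If $h$ is strictly feasible, $x\in\mathcal S$ and $\partial_dh(x)=0$, then the solution from $x$ with $u=0$ stays in $\mathcal S$ for a short time.

*Part 3.* Suppose such a barrier exists, and write $h=h_1(x_0,x_1,x_2)+h_2(x_2,\dots,x_d)$. Call $(x_3,\dots,x_d)$ an *optimal tail* for $x_2$ if it maximizes $h_2(x_2,\cdot)$. Since $\mathcal S$ is compact, every point of $\mathcal S$ has an optimal tail. Substituting it keeps the point in $\mathcal S$ and makes $\partial_dh=0$.

Let $E_\pm$ be the set of $x_2\in[-2,2]$ that have an optimal tail with $\pm x_3\ge0$. Because $K(4)\subset\mathcal S$ and $\mathcal S$ is compact, these sets are closed and cover $[-2,2]$. Replacing $h(x)$ by $h(-x)$ if necessary, assume $|E_+|\ge2$. Put $g(s)=|E_+\cap[s,\infty)|$, and maximize $x_0$ over the compact set
$$\mathcal T=\{x\in\mathcal S:\ g(x_2)\le\tfrac32x_0,\ \ x_0+x_1\ge4\}.$$
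This set contains $(0,4,2,0,\dots,0)$. Give the maximizer an optimal tail, with $x_3\ge0$ if $x_2\in E_+$.

At this point $x_0\le1$, so $x_1\ge3$ and $g(x_2)\le3/2$. The latter implies $x_2>-2$. Therefore $\dot x_0>0$ and $\dot x_0+\dot x_1=x_1+x_2-x_0>0$.

If $x_2\notin E_+$, then $g$ is locally constant near $x_2$. If $x_2\in E_+$, then $\dot x_2\ge-x_1$. As $g$ is nonincreasing and 1-Lipschitz, the upper right derivative of $g(x_2)$ is then at most $x_1<\frac32\dot x_0$. In both cases the solution with $u=0$ stays in $\mathcal T$ for a short time while $x_0$ increases, a contradiction.

*Part 4.* Suppose (5) holds. Over pairs $x,\tilde x\in\mathcal S$ that agree in $x_2,\dots,x_d$, maximize
$$\Psi=(x_0-\tilde x_0)+\lambda(x_1-\tilde x_1).$$
Since $\mathcal S$ has interior points, the maximum exceeds 2 for large $\lambda$. The maximizing pair then has $x_1>\tilde x_1$.

Replace the common value of $x_d$ by a maximizer of $h_2(x_2,\dots,x_{d-1},\cdot)$. Both points remain in $\mathcal S$, and $\partial_dh=0$ at both. The two solutions with $u=0$ stay in $\mathcal S$ for a short time and continue to agree in $x_2,\dots,x_d$. But $\dot\Psi=x_1-\tilde x_1>0$, a contradiction. ∎

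## IV. Application to LC Ladders

The single-input ladder simulated in [1] has the form (1), with node order $(C_2,L_2,C_1,L_1)$ and $b=2$. It is not port-insulated, and the barrier used there becomes infeasible. Theorem 1 nevertheless certifies every compact set of states with $q_1<q_{\max}$, and it still does so when any number of ladder sections is inserted in front of the source. The input bound required may be far larger than the one used in that simulation.

For the uniform ladder with $|x_0|\le1$ and $d\ge3$, the table gives the least range needed to certify every compact subset of $\operatorname{int}\mathcal A$ with a strictly feasible barrier.

| Class of barriers | Least range |
|---|---|
| Unrestricted | between 2 and 6 |
| Convex safe set | exactly $d-1$ |
| $1-x_0^2-W/\gamma$, with $W$ fixed and attaining its minimum, $\gamma\to\infty$ | at least $d-1$ |

Thus, for $d\ge8$, the safe sets of Theorem 1 are necessarily nonconvex once they contain a large enough box.

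## V. Conclusion

On port-Hamiltonian paths satisfying Assumption 1, graph distance fixes the relative degree but does not force a barrier to be nonlocal (Theorem 1). Under a two-sided constraint at the far end, the range must grow linearly if the safe set is convex or the barrier has a fixed shape. It must also grow linearly on the chain of integrators, which lacks the back-action of a power-preserving coupling (Theorem 2).

We have not determined the least universal range beyond the bounds 2 and 6. The trade-off between range and input authority also remains open, as does the extension to graphs with branches or cycles.

## VI. Appendix

### A. Proof of Lemma 3 (Three nodes)

Choose $M$ with $|\kappa|\le M-2$ on $\Xi$ and $K_{m+1}\subset[2-M,M-2]$. Let $I=[-M-3,M+3]$, and fix $\delta$ and $t_0$.

The feedback has an amplitude $\rho$ and a frequency $\Omega$. We choose $\rho$ small and then $\Omega$ large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\Omega\to\infty$, uniformly over admissible solutions. The constants $C_0$ and $C_1$ depend on neither $\rho$ nor $\Omega$. All estimates are made up to the first time $x_{m+1}$ reaches $\partial I$, and Step 7 shows that this never happens.

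**Step 1: The function to be computed.** Put $s=a_me_{m-1}$, with $s=0$ if $m=0$, and put $y=a_{m+1}e_{m+1}-R_me_m$. Then
$$s=y-\dot x_m.\tag{6}$$
By (1), the vector $Y=(x_m,x_{m+1},s,\dot s,\ddot s)$ is a smooth function of $(\xi,x_{m+1})$ and does not involve $\theta$.

This function is injective. First, $s$ determines $x_{m-1}$. Next, $\dot s$ is affine in $e_{m-2}$ with nonzero slope, so it determines $x_{m-2}$. Likewise, $\ddot s$ determines $x_{m-3}$. Hence $\kappa(\xi)-x_{m+1}$ is a continuous function of $Y$ on the compact set $Y(\Xi\times I)$.

We use the following result [18, Thm. 2]. If $\sigma$ is continuous, bounded and nonconstant, then finite linear combinations of functions $\sigma\circ L$, with $L$ affine, are uniformly dense in the continuous functions on any compact subset of Euclidean space.

Take $\sigma(t)=t/\sqrt{1+t^2}$. Since $\sigma$ is odd, there are affine $L_1,\dots,L_N$ and *positive* $c_1,\dots,c_N$ with
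$$\Bigl|\kappa(\xi)-x_{m+1}-\sum_lc_l\,\sigma(L_l(Y))\Bigr|\le\frac\delta8\quad\text{on }\Xi\times I.\tag{7}$$

**Step 2: Coordinates.** Let $g=a_{m+2}e_{m+2}$. By Assumption 1, $(x_{m+1},g,\dot g)$ are global smooth coordinates for $w$. Moreover, $\ddot g$ is a smooth function of $(x_m,w)$ plus
$$a_{m+2}a_{m+3}a_{m+4}H_{m+2}''H_{m+3}''\,e_{m+4}.$$
So a smooth feedback $\tilde\kappa(x_m,w)$ can assign to $\ddot g$ any smooth function of $(x_m,w)$. Define
$$z=\frac{\dot g+i\Omega g}{\rho\Omega^2}\in\mathbb C,\qquad\zeta=x_{m+1}+\rho\operatorname{Re}z.$$
Let primes on $z$, $\zeta$ and related variables denote derivatives in the fast time $\tau=\Omega t$. Then
$$z'=iz+v,\qquad\zeta'=\rho v-\frac{a_{m+1}e_m+R_{m+1}e_{m+1}}{\Omega},\tag{8}$$
where $v=\ddot g/(\rho\Omega^3)+\operatorname{Im}z$ may be any smooth real function of $(x_m,\zeta,z)$. We take $v=v_0+v_1$ and write $\phi=\arg z$.

**Step 3: The clock.** Let $\Sigma=\{z:|\operatorname{Im}z|\le-\operatorname{Re}z\}$. The solution of $z'=iz+|z|^2-1$ from $0$ has initial velocity $-1$. It therefore stays in $\Sigma$ until it first reaches some radius $\varrho_0\in(0,1/2)$.

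Choose a smooth $\psi:\mathbb C\to[0,1]$ that equals 1 on $\Sigma$ and 0 on $\{\operatorname{Re}z\ge0,\ |z|\ge\varrho_0\}$. These two closed sets are disjoint. Set $v_0=\psi(z)(|z|^2-1)$. When $v=v_0$ and $|z|\ge\varrho_0$,
$$(|z|-1)'=-\psi\,|\cos\phi|\,(|z|+1)(|z|-1).\tag{9}$$

The solution from $0$ enters the interior of the annulus $\mathcal O=\{||z|-1|\le1/10\}$. Otherwise, by (9), its limit set would be an invariant subset of a circle of radius in $[\varrho_0,9/10]$, with $\psi=0$ on that subset. The motion there would be a uniform rotation, which meets $\Sigma$, a contradiction. By continuity, all solutions from a small closed disc $\mathcal O_0$ about $0$ reach $\mathcal O$ in bounded fast time.

In $\mathcal O$ we have $\phi'\in[3/4,5/4]$. By (9), $||z|-1|$ is nonincreasing, and each passage through $\Sigma$ multiplies it by at most $e^{-\sqrt2}<1/2$. Set
$$D=\{|\zeta|\le M,\ z\in\mathcal O\cup\mathcal O_0\},\qquad D_1=\{|\zeta|\le M-1,\ ||z|-1|\le1/20\}.$$
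Then $D_1\subset\operatorname{int}D$. On $K_{m+1}\times K_{m+2}\times K_{m+3}$ we have $z=O(1/\Omega)$, so this box lies in $D$ for large $\Omega$.

**Step 4: The program.** Put $\epsilon=\Omega^{-1/2}$ and define the register $\alpha$ by $|z|=1+\epsilon\alpha$. Let $c_0=1/(2\sum_lc_l)$. Weight the phase interval $[-1,0]$ by the positive measure $d(-\sec\phi)$, whose total mass $\sec1-1$ exceeds $3/4$.

Starting at $\phi=-1$, lay out consecutive arcs. For each $l=1,\dots,N$ there are four, called *erase*, *sense*, *amplify* and *hold*, in that order. One more erase arc ends the sequence. The $l$-th hold arc has weight $c_0c_l$, and all non-hold arcs together have weight at most $\min(1/4,c_0\delta/8)$.

On each non-hold arc, let $\chi(\phi)\ge0$ be smooth, compactly supported in the interior of the arc, with $\int\chi\,d\phi=1$. Writing
$$L_l(Y)=\ell_0+\ell_1x_m+\ell_2x_{m+1}+\sum_{j=0}^2\ell_{3+j}s^{(j)},$$
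define on the $l$-th sense arc
$$P_l=\chi\,(\ell_0+\ell_1x_m+\ell_2x_{m+1})+\sum_{j=0}^2\ell_{3+j}(-\Omega)^j\bigl(\chi^{(j)}y+\Omega\chi^{(j+1)}x_m\bigr).$$
This is a function of $(\phi,x_m,x_{m+1})$. Multiply it by a fixed smooth, compactly supported cutoff in $(x_m,x_{m+1})$ that equals 1 on $[-\bar x,\bar x]\times I$. Then $P_l$ and $\partial_\phi P_l$ are $O(\Omega^3)$.

Suppose a phase $\tilde\phi=\tau+\text{const}$ sweeps the support of $\chi$. By (6) and integration by parts,
$$\int P_l(\tilde\phi,x_m,x_{m+1})\,d\tau=\int\chi(\tilde\phi)L_l(Y)\,d\tau=:\bar L_l.\tag{10}$$
Thus $\bar L_l$ is a weighted time average of $L_l(Y)$. Now set
$$\Gamma=\begin{cases}-8(\log\Omega)\,\chi\,\alpha&\text{on erase arcs},\\ \Omega^{-7}P_l&\text{on the $l$-th sense arc},\\ 7(\log\Omega)\,\chi\,\alpha(1-\alpha^2)&\text{on amplify arcs},\\ 0&\text{at all other phases}.\end{cases}$$
Let $\psi_1:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define
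$$\nu=\epsilon\,\psi_1(\alpha)\,\Gamma\sec\phi,\qquad v_1=\frac{\nu}{1+\nu\sin\phi/|z|},$$
extended by zero. Since $\nu=O(\epsilon\log\Omega)$, the function $v_1$ is smooth for large $\Omega$.

For $z\in\mathcal O$ and $\phi\in[-1,0]$ we have $v_0=0$, and (8) gives exactly
$$\frac{d\tau}{d\phi}=1+\frac{\nu\sin\phi}{|z|},\qquad\frac{d\alpha}{d\phi}=\psi_1(\alpha)\Gamma,\qquad v\,d\tau=\epsilon\sec\phi\,d\alpha.\tag{11}$$

**Step 5: One turn.** A *turn* is a passage of $\phi$ from $-1$ to $2\pi-1$. Suppose a turn begins with $|\alpha|\le1$. By (11), the arcs act as follows.

- *Erase.* The register is multiplied by $\Omega^{-8}$.
- *Sense.* Here $\nu=O(\Omega^{-4})$. Hence $\phi$ and $\phi'$ differ by $O(\Omega^{-4})$ from $\tilde\phi$ and 1, where $\tilde\phi=\tau+\text{const}$ agrees with $\phi$ at the start of the arc. So $\int P_l\,d\phi$ differs from (10) by $O(\Omega^{-1})$. The arc ends with $\alpha=\Omega^{-7}(\bar L_l+O(\Omega^{-1}))$, and $\alpha=O(\Omega^{-4})$ throughout it.
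- *Amplify.* The quantity $\sigma^{-1}(\alpha)=\alpha/\sqrt{1-\alpha^2}$ is multiplied by $\Omega^7$.
- *Hold.* The register is constant and equals $\sigma(\bar L_l)+o(1)$.

Thus $|\alpha|\le1$ throughout the turn. After the last erase arc, $|\alpha|\le\Omega^{-8}$ until the turn ends, by (9). Call a turn *regular* if it begins with $|\alpha|\le\Omega^{-8}$. All later turns are then regular.

**Step 6: Start-up.** Let $w(0)\in D$. The term $v_1$ vanishes unless $|\alpha|\le2$, so Step 3 brings $z$ into $\mathcal O$ in bounded fast time. From then on $\max(|\alpha|,2)$ is nonincreasing, and each passage through $\Sigma$ at least halves $|\alpha|$. By Step 5, regular turns begin after $O(\log\Omega)$ turns, which takes real time $o(1)$.

During the start-up, $||z|-1|$ decreases geometrically from turn to turn until it is at most $2\epsilon$. Hence
$$\int|v|\,d\tau\le C_0+O(\epsilon\log^2\Omega).$$
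Take $\rho\le1/(2C_0)$. By (8), $|\zeta|\le M+1$ throughout the start-up.

**Step 7: Convergence.** Let $\xi_k$ and $\zeta_k$ be the values at the start of the $k$-th regular turn, $k\ge0$, and put $\kappa_k=\kappa(\xi_k)$. A turn lasts real time $O(1/\Omega)$, and during it $\int|v|\,d\tau=O(\epsilon\log\Omega)$. So within the turn,
$$\xi=\xi_k+O(1/\Omega),\qquad\zeta=\zeta_k+o(1),\qquad|x_{m+1}-\zeta_k|\le2\rho.\tag{12}$$
As long as $|\zeta_k|\le M+1$, the Lipschitz continuity of $Y$ on $\Xi\times I$ and (7) give
$$\Bigl|\sum_lc_l\,\sigma(\bar L_l)-(\kappa_k-\zeta_k)\Bigr|\le\frac\delta8+C_1\rho+o(1).$$

Integrate the last identity of (11) by parts. The boundary terms and the rest of the turn contribute $O(\Omega^{-8})$, so over the whole turn
$$\int v\,d\tau=\epsilon\int_{-1}^0\alpha\,d(-\sec\phi)+O(\Omega^{-8}).$$
In the integral on the right, the hold arcs contribute $c_0\sum_lc_l\sigma(\bar L_l)+o(1)$. The other arcs contribute at most $c_0\delta/8$ in absolute value, and the phases after the last arc contribute $O(\Omega^{-8})$.

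Take $\rho$ so small that also $\rho\le\delta/8$ and $C_1\rho\le\delta/8$. Put $\eta=\rho c_0\epsilon$, so that $\eta\to0$ and $1/\Omega=o(\eta)$. For large $\Omega$, equation (8) yields
$$\zeta_{k+1}=(1-\eta)\zeta_k+\eta(\kappa_k+\Delta_k),\qquad|\Delta_k|\le\delta/2.\tag{13}$$

By induction, $|\zeta_k|\le M+1$ for all $k$. With (12) and Step 6, this shows that $x_{m+1}$ never reaches $\partial I$ and that $(\zeta,z)$ stays in a fixed bounded set. This proves the first requirement of Definition 4.

Since $\kappa_{k+1}-\kappa_k=o(\eta)$, equation (13) also gives
$$|\zeta_k-\kappa_k|\le2M(1-\eta)^k+\delta/2+o(1).$$
For $t\ge t_0$, the index $k$ is at least a positive constant times $\Omega t_0$. As $\eta\Omega\to\infty$, the first term is $o(1)$. By (12), for large $\Omega$ and $t\ge t_0$,
$$|x_{m+1}-\kappa(\xi)|\le\delta,\qquad|\zeta|\le M-1,\qquad||z|-1|\le\epsilon.$$
Hence $w(t)\in D_1$, which proves the second requirement. ∎

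### B. Proof of Lemma 4 (Starting point)

If $b=0$, choose $\underline x<0<\overline x$ in $\mathcal X$ with $K_0\subset(\underline x,\overline x)$. Take $h=(x_0-\underline x)(\overline x-x_0)$, and choose $\kappa(x_0)$ to give $\dot x_0=-x_0$.

Now let $b\ge1$ and $m=b-1$. Choose $\varsigma>0$ with $[-\varsigma,\varsigma]\subset K_b$, and set
$$x_{m+1}=\kappa(x_m)=-\varsigma\operatorname{sgn}(a_{m+1})\tanh x_m.$$
Define
$$V_j=\tanh(a_jx_{j-1}x_j)\quad(1\le j\le m),\qquad V_{m+1}=\sum_{j\le m}H_j.$$
Let $Z_j=\{X:x_j=\dots=x_m=0\}$ for $j\le m$, and let $Z_{m+1}=\mathbb R^{m+1}$.

On $Z_j$ we have $\dot V_j\le0$, with equality only on $Z_{j-1}$. For $j\le m$, this holds because $\dot V_j=-a_j^2x_{j-1}e_{j-1}$ there. For $j=m+1$, it follows from
$$\dot V_{m+1}=-\sum_{j\le m}R_je_j^2+a_{m+1}e_me_{m+1}$$
and the sign of $\kappa$.

Choose $E$ larger than $1+V_{m+1}$ on $K_0\times\dots\times K_m$. The shell $\mathcal H=\{|V_{m+1}-E|\le1\}$ is compact and misses $Z_0=\{0\}$. Put $U_1=V_1$ and $U_{j+1}=V_{j+1}+\varepsilon_jU_j$.

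We have $\dot U_1<0$ on $\mathcal H\cap Z_1$. Suppose $\dot U_j<0$ on $\mathcal H\cap Z_j$. Then the same holds on a neighborhood of that set. On the rest of $\mathcal H\cap Z_{j+1}$, the function $\dot V_{j+1}$ is bounded above by a negative constant. Hence $\dot U_{j+1}<0$ on $\mathcal H\cap Z_{j+1}$ for all small $\varepsilon_j>0$.

The cross terms are bounded, so we may also arrange $|U_{m+1}-V_{m+1}|\le1$. Then $(E-U_{m+1},\kappa)$ is a partial barrier at node $b-1$, with range at most 1 and window 1.

Finally, apply Lemmas 2 and 1 with intervals satisfying $K_b\subset\operatorname{int}I$ and $I\subset I'\subset\mathcal X$. This subtracts one function of at most five consecutive states. The result is a partial barrier at node $b$ with window 2 and with $x_b\in\mathcal X$ on its safe set. ∎
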